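\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks

\title{Fixed-gain Resilient Stabilization of Linear Systems:\\
How Much Denial-of-Service Can Be Tolerated?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how large a fraction of time under denial-of-service (DoS) can be tolerated by output feedback with fixed gains, when the attack duration is bounded on every interval but the attack frequency is not. For a controllable and observable discrete-time plant with invertible state matrix, let $d_*$ be the least value of $\dim CV/\dim V$ over its unstable invariant subspaces $V$. We construct one observer gain with which a self-triggered quantized controller tolerates any given fraction below $d_*$, provided that the quantizer is fine enough and the triggering threshold is small enough. Conversely, consider linear controllers of arbitrary order that receive exact outputs and switch only on the current attack status. If every unstable eigenvalue has modulus at least two, none of them tolerates more than $d_*$. If the plant is sampled from one whose unstable poles lie within $60^\circ$ of the positive real axis, none tolerates more than $6d_*$, at any sampling period. A bound is also derived for controllers that remember finitely many past attacks. An example illustrates the results.
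\end{abstract}

\section{Introduction}\label{sec:intro}

A control loop closed over a network has to work with measurements that are infrequent, coarse, and sometimes blocked. Following \citet{DT15}, denial-of-service (DoS) attacks are usually described by bounds on their duration and frequency. When the state is measured, the tolerable DoS level can be related directly to the data rate and the unstable eigenvalues \citep{FCITD21}. When only an output is measured, several samples must be combined, and an attacker can interfere with the way they are combined. Designs for this case include the finite-time observers of \citet{FT17} and the quantized controllers of \citet{WCI20} and \citet{LSWBC22}.

\citet{LWSWC23} combined output quantization with self-triggered sampling. Their observer applies a fixed gain $L$ when a packet arrives and runs in open loop otherwise. They prove stability without any frequency bound when the attacked fraction of time $d$ satisfies
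\begin{equation}\label{eq:source}
d<\frac{\log(1/\omega_1)}{\log(\omega_a/\omega_1)},
\end{equation}
where $\omega_1$ and $\omega_a$ are the zooming-in and zooming-out rates of the quantizer. They observe that a finer quantizer and a smaller triggering threshold improve this bound, and they leave the optimization of the observer gain to future work.

It is natural to ask where such tuning ends. A deadbeat gain makes $\omega_1$ as small as one likes, and it has been suggested that every $d<1$ can be reached in this way \citep[Remark~3.14]{WCI20}. However, a norm that makes $\omega_1$ small can make $\omega_a$ large. What a minimum-time deadbeat gain evidently guarantees is $d<1/\mu$, where $\mu$ is the observability index, since $\mu$ consecutive samples then get through. We are not aware of a better general guarantee for a fixed gain, or of a matching converse.

The goal of this paper is to supply both. The relevant quantity turns out to be the smallest number of independent outputs per state dimension over the unstable invariant subspaces. The closest results we know concern different questions. Under random losses, the critical probability for a fixed gain has a closed form when $C$ is invertible or has rank one \citep{SSFPJS04,SSFPS07}. For unrestricted estimators, the issue is whether the delivered samples determine the state \citep{PS13,JKH18}. The limit found here persists even when any two samples do.

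The contributions are as follows.
\begin{itemize}
\item[\textbf{c1)}] We define a rational number $d_*\ge1/\mu$ and construct, in finitely many steps, a gain with which the scheme of \citet{LWSWC23} tolerates any $d<d_*$. This uses a modified range update, a sufficiently fine quantizer, a sufficiently small threshold, and a duration bound on every interval. If the duration is bounded only from time zero, we obtain $d<d_0$, where $1/\mu\le d_0\le d_*$ (Thm.~\ref{thm:design}).
\item[\textbf{c2)}] If all unstable eigenvalues have modulus at least two, no linear controller that switches on the current attack status tolerates $d>d_*$, whatever its order and even with exact outputs. Under a sector condition, which covers real unstable poles at every sampling period, the same holds with $6d_*$ (Thm.~\ref{thm:converse} and Cor.~\ref{cor:main}).
\item[\textbf{c3)}] We extend the first of these converses, with a weaker bound, to linear controllers whose gains depend on a finite window of past attacks (Cor.~\ref{cor:memory}).
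\end{itemize}

Throughout, $\mathbb N_0$ is the set of nonnegative integers, and $\|\cdot\|_\infty$ is the maximum norm or its induced norm. An eigenvalue is unstable if its modulus is at least one. The restriction of $A$ to an invariant subspace $V$ is written $A|_V$.

\section{Preliminaries and Problem Formulation}\label{sec:problem}

Consider the plant
\begin{equation}\label{eq:plant}
x_{s+1}=Ax_s+Bu_s,\qquad y_s=Cx_s,\qquad s\in\mathbb N_0,
\end{equation}
with $x_s\in\R^{n_x}$, $u_s\in\R^{n_u}$ and $y_s\in\R^{n_y}$. The following assumptions are in force throughout.

\begin{assumption}[Plant]
The pair $(A,B)$ is controllable and $(C,A)$ is observable. The matrix $A$ is invertible and is not Schur stable.
\end{assumption}

\begin{assumption}[Initial state]
A number $E_{in}>0$ with $\|x_0\|_\infty\le E_{in}$ is given.
\end{assumption}

Let $h(s)=1$ if the sensor-to-controller channel is attacked at time $s$, and $h(s)=0$ otherwise. Put $\Phi(t,s):=\sum_{i=t}^{s-1}h(i)$. For $d\in(0,1)$ and $\kappa\ge0$, we consider two duration bounds:
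\begin{align}
\Phi(t,s)&\le\kappa+d(s-t) &&\text{for all }0\le t\le s,\tag{D}\label{eq:D}\\
\Phi(0,s)&\le\kappa+ds &&\text{for all }s\ge0.\tag{D$_0$}\label{eq:D0}
\end{align}
Condition \eqref{eq:D} is the discrete form of the one in \citet{DT15}. Condition \eqref{eq:D0}, which admits more attacks, is used by \citet{WCI20} and, with $d=1/\nu_d$, by \citet{LWSWC23}.

\begin{definition}\label{def:tol}
A controller \emph{tolerates} $d$ if there is $\omega\in(0,1)$ such that, for every $\kappa\ge0$, there is $\Omega$ independent of $E_{in}$ with $\|x_s\|_\infty\le\Omega E_{in}\omega^s$ for all $s$, all admissible $x_0$, and all $h$ obeying \eqref{eq:D}. Tolerance \emph{under} \eqref{eq:D0} is defined in the same way.
\end{definition}

We use the architecture of \citet{LWSWC23}. The output is sampled at times $0=s_0<s_1<\cdots$, and deliveries are acknowledged. For $s_\ell\le s<s_{\ell+1}$, the controller is
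\begin{equation}\label{eq:obs}
\hat x_{s+1}=A\hat x_s+Bu_s+(1-h(s_\ell))L\big[\mathcal Q(y_{s_\ell})-C\hat x_s\big],\qquad u_s=K\hat x_s,
\end{equation}
with $\hat x_0=0$ and $A+BK$ Schur stable. The quantizer $\mathcal Q$ divides the cube with center $C\hat x_{s_\ell}$ and radius $E_{s_\ell}$ into $N^{n_y}$ equal boxes, and returns the center of a box containing $y_{s_\ell}$. Write $e_s:=x_s-\hat x_s$.

After a lost packet, $s_{\ell+1}=s_\ell+1$. After a delivered one, a self-triggering rule with threshold $\sigma\ge1/N$ selects $s_{\ell+1}\le s_\ell+\tau_{\max}$. We allow any rule such that, whenever $\|C\|_\infty\|e_{s_\ell}\|_\infty\le E_{s_\ell}$,
\begin{equation}\label{eq:trigger}
\|\mathcal Q(y_{s_\ell})-y_s\|_\infty\le\sigma E_{s_\ell}\qquad\text{for }s_\ell\le s<s_{\ell+1}.
\end{equation}
The rule in \citet[Lemma~3.1]{LWSWC23} is designed to ensure \eqref{eq:trigger}. Sampling at every step also ensures it.

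Let $X_u$ be the real invariant subspace associated with the unstable eigenvalues of $A$.

\begin{definition}
The \emph{slope} of a nonzero $A$-invariant subspace $V\subseteq\R^{n_x}$ is
\[
\delta(V):=\frac{\dim CV}{\dim V}.
\]
Let $d_*$ be the least slope over all such $V\subseteq X_u$, and $d_0$ the least slope over all such $V$.
\end{definition}

\begin{remark}[Size of the slopes]\label{rmk:size}
The map $x\mapsto(Cx,\dots,CA^{\mu-1}x)$ embeds $V$ in $(CV)^\mu$. Hence
\[
1/\mu\le d_0\le d_*\le\min\{1,\,n_y/\dim X_u\}.
\]
If $A$ has distinct eigenvalues, it has finitely many invariant subspaces, and the last inequality is an equality for generic $C$. If $A=e^{A_c\Delta}$ and no two eigenvalues of $A_c$ differ by a nonzero multiple of $2\pi\mathrm i/\Delta$, then $A$ and $A_c$ have the same invariant subspaces. Thus $d_*$ and $d_0$ are the same for all such sampling periods.
\end{remark}

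\section{Resilient Control: Design}\label{sec:design}

We first construct the observer gain, and then an encoding scheme that goes with it.

\subsection{Observer Gain}

In this subsection, $X$ is a nonzero $A$-invariant subspace of dimension $n$, $\mathcal N:=X\cap\ker C$, and $\theta$ is the least slope of an invariant subspace of $X$. Thus $\theta\in[1/n,1]$ is a fraction with denominator at most $n$.

The idea is to assign levels to estimation errors so that a delivered sample lowers the level by at least $b$, and a lost sample raises it by at most $a-b$. A \emph{filtration} is a nondecreasing family $F=(F_t)_{t\in\mathbb Z}$ of subspaces with $F_t=\{0\}$ for all small $t$ and $F_t=X$ for all large $t$. Inclusions and intersections of filtrations are taken termwise.

\begin{lemma}\label{lem:filtration}
Let $0<b<a$ be integers with $b/a<\theta$. Then there is a filtration $F$ such that
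\begin{equation}\label{eq:levels}
AF_t\subseteq F_{t+a-b},\qquad A(F_t\cap\mathcal N)\subseteq F_{t-b}\qquad\text{for all }t\in\mathbb Z.
\end{equation}
\end{lemma}

The proof is in the spirit of the semistable reduction of \citet{Lan75}: an iteration that never stopped would exhibit a subspace of forbidden slope. Its last step is a standard device of nonlinear Perron--Frobenius theory; see, e.g., \citet{GG04}.

\begin{proof}
Define a map on filtrations by
\[
(\mathcal GF)_t:=A\big(F_{t+b-a}+(F_{t+b}\cap\mathcal N)\big).
\]
It preserves inclusions and commutes with shifts of $t$. Condition \eqref{eq:levels} says that $\mathcal GF\subseteq F$. Since $A$ is invertible, the rank--nullity theorem gives
\begin{equation}\label{eq:dim}
\dim(\mathcal GF)_t=\dim(F_{t+b}\cap\mathcal N)+\dim CF_{t+b-a}.
\end{equation}

Let $F^0_t=\{0\}$ for $t<0$ and $F^0_t=X$ for $t\ge0$, and set $F^k:=\mathcal G^kF^0$. Directly, $F^1_{t-a}\subseteq F^0_t\subseteq F^1_{t+a}$. Applying $\mathcal G^k$ yields
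\begin{equation}\label{eq:sandwich}
F^{k+1}_{t-a}\subseteq F^k_t\subseteq F^{k+1}_{t+a}.
\end{equation}
Put
\[
w^k_i:=\min\{t:\dim F^k_t\ge i\},\qquad S^k_j:=\sum_{i=1}^jw^k_i,\qquad
\Psi_k:=\min_{0\le j\le n}\big(S^k_j-3aj^2\big).
\]
Then $\Psi_0=-3an^2$, and $\Psi_k\le0$ for all $k$. We claim that
\begin{equation}\label{eq:claim}
F^{k+1}\not\subseteq F^0\quad\Longrightarrow\quad\Psi_{k+1}\ge\Psi_k+1.
\end{equation}

Suppose $F^{k+1}\not\subseteq F^0$, that is, $w_1^{k+1}<0$. Then $\Psi_{k+1}$ is attained at some $j\ge1$. Let $t_0:=6aj$. Comparison with $j-1$ gives $w^{k+1}_j\le t_0-3a$. If $j<n$, comparison with $j+1$ gives $w^{k+1}_{j+1}\ge t_0+3a$. Hence there is a $j$-dimensional subspace $V$ with $F^{k+1}_t=V$ for $|t-t_0|\le2a$. By \eqref{eq:sandwich}, $F^k_t=V$ for $|t-t_0|\le a$. It follows that $V=(\mathcal GF^k)_{t_0}=AV$, so $V$ is invariant.

Summing \eqref{eq:dim} over $t<t_0$, we obtain
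\[
\sum_{t<t_0}\dim F^{k+1}_t=\sum_{t<t_0}\dim F^k_t+b\dim(V\cap\mathcal N)-(a-b)\dim CV.
\]
The two sums equal $jt_0-S^{k+1}_j$ and $jt_0-S^k_j$, respectively. Therefore
\[
S^{k+1}_j-S^k_j=a\dim CV-b\dim V\ge1,
\]
because $\delta(V)\ge\theta>b/a$. This proves \eqref{eq:claim}.

Consequently $F^m\subseteq F^0$ for some $1\le m\le3an^2+1$. The filtration $F:=F^0\cap\dots\cap F^{m-1}$ then satisfies $\mathcal GF\subseteq F^1\cap\dots\cap F^m\subseteq F$.
\end{proof}

The next lemma turns the filtration into a gain and closes the gap between $b/a$ and $\theta$.

\begin{lemma}\label{lem:gain}
There are a linear map $L:\R^{n_y}\to X$ and a constant $c\ge1$ with the following properties.
\begin{itemize}
\item[s1)] A product of $s$ factors, each equal to $A$ or $A-LC$, vanishes on $X$ if fewer than $\theta(s-n+1)$ of the factors are $A$.
\item[s2)] For each $\beta>0$, there is a norm on $X$ in which
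\[
\|(A-LC)|_X\|\le ce^{-\beta\theta},\qquad\|A|_X\|\le ce^{\beta(1-\theta)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $a=n^2+1$ and an integer $b$ with $\theta-1/n^2<b/a<\theta$, and let $F$ be given by Lem.~\ref{lem:filtration}. Choose a basis of $\mathcal N$ adapted to the chain $(F_t\cap\mathcal N)$. Choose also a basis of $CX$ adapted to the chain $(CF_t)$, and lift each vector that first appears in $CF_t$ to $F_t$. Together these form a basis $v_1,\dots,v_n$ of $X$, with levels $t_1,\dots,t_n$, such that $F_t=\operatorname{span}\{v_i:t_i\le t\}$.

Set $\chi_i=1$ for the lifted vectors and $\chi_i=0$ for the others. The vectors $Cv_i$ with $\chi_i=1$ are independent, so we can choose $L$ with $LCv_i=Av_i$ for these $i$. Then
\begin{equation}\label{eq:reset}
(A-LC)v_i=(1-\chi_i)Av_i\qquad\text{for all }i.
\end{equation}

Draw an edge $i\to j$ when $v_j$ has a nonzero coefficient in $Av_i$. By \eqref{eq:levels}, $t_j\le t_i+a\chi_i-b$ on each edge. Hence the mean of $\chi$ on each simple cycle is at least $b/a>\theta-1/n^2$. This mean and $\theta$ are fractions with denominators at most $n$, and distinct such fractions differ by at least $1/n^2$. So \emph{the mean of $\chi$ on every cycle is at least $\theta$}.

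A nonzero entry of a product of $s$ factors gives a walk with $s$ edges. By \eqref{eq:reset}, the walk can leave a vertex with $\chi_i=1$ only when the factor is $A$. The walk splits into cycles and a path with at most $n-1$ edges, so at least $\theta(s-n+1)$ factors are $A$. This proves s1).

For s2), give the edge $i\to j$ the length $\chi_i-\theta$. Let $\pi_j$ be the least length of a walk ending at $j$, the empty walk included. There are no negative cycles, so $\pi_j$ is finite, and $\pi_j\le\pi_i+\chi_i-\theta$ on each edge. Define $\|\sum_i\alpha_iv_i\|:=\sum_ie^{\beta\pi_i}|\alpha_i|$. Let $c\ge1$ bound the absolute column sums of $A|_X$ in this basis. Then $\|Av_i\|\le ce^{\beta(\chi_i-\theta)}\|v_i\|$, and s2) follows from \eqref{eq:reset}.
\end{proof}

\subsection{Encoding Scheme and Stability}

We take either $X=X_u$, so that $\theta=d_*$, or $X=\R^{n_x}$, so that $\theta=d_0$. Let $X'$ be the invariant complement of $X$, and let $L$ be the gain of Lem.~\ref{lem:gain}. Fix $d<\theta$, and put $\gamma:=ce^{-\beta\theta}$ and $\omega_a:=ce^{\beta(1-\theta)}\ge1$. Since $\gamma^{1-d}\omega_a^d=ce^{-\beta(\theta-d)}$, we can choose $\beta$ and then $\omega_1\in(\gamma,1)$ such that
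\[
\bar\omega:=\omega_1^{1-d}\omega_a^d<1.
\]
This inequality is equivalent to \eqref{eq:source}. Scale the norm in s2) so that $\|x\|_\infty\le\|x\|$ on $X$.

Write $e_s=p_s+p'_s$ with $p_s\in X$ and $p'_s\in X'$. Since $L$ maps into $X$, we have $p'_s=A^sp'_0$. Hence there are constants $c_0,c_1\ge0$ and $\lambda_0\in(0,1)$ with
\[
\|p_0\|\le c_0E_{in},\qquad\|p'_s\|_\infty\le\epsilon_s:=c_1E_{in}\lambda_0^s,
\]
where $c_1=0$ if $X'=\{0\}$. Let $c_L:=\|C\|_\infty\max_{\|y\|_\infty\le1}\|Ly\|$. The quantization range is $E_s:=\|C\|_\infty(R_s+\epsilon_s)$, where $R_0:=c_0E_{in}$ and, for $s_\ell\le s<s_{\ell+1}$,
\begin{equation}\label{eq:range}
R_{s+1}:=\begin{cases}
\gamma R_s+c_L\epsilon_s+c_L\sigma(R_{s_\ell}+\epsilon_{s_\ell}),&h(s_\ell)=0,\\
\omega_aR_s,&h(s_\ell)=1.
\end{cases}
\end{equation}
Since $\gamma<\omega_1$, every sufficiently small $\sigma>0$ satisfies
\begin{equation}\label{eq:sigma}
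\gamma^\tau+\frac{c_L\sigma}{1-\gamma}\le\omega_1^\tau,\qquad\tau=1,\dots,\tau_{\max}.
\end{equation}

\begin{theorem}\label{thm:design}
Consider the plant \eqref{eq:plant} with the controller \eqref{eq:obs}, the gain $L$ and range update \eqref{eq:range} constructed above, and a triggering rule satisfying \eqref{eq:trigger}. Let $\sigma$ obey \eqref{eq:sigma}, and let $N\ge1/\sigma$.
\begin{itemize}
\item[i)] If $X=X_u$ and $d<d_*$, the scheme tolerates $d$.
\item[ii)] If $X=\R^{n_x}$ and $d<d_0$, the scheme tolerates $d$ under \eqref{eq:D0}.
\end{itemize}
In each case $L$ does not depend on $d$. The conclusions also hold if the exact output is transmitted at every step.
\end{theorem}

\begin{proof}
If $h(s_\ell)=1$, then $p_{s_\ell+1}=Ap_{s_\ell}$. Otherwise, for $s_\ell\le s<s_{\ell+1}$,
\[
p_{s+1}=(A-LC)p_s-LCp'_s+L\big[y_s-\mathcal Q(y_{s_\ell})\big].
\]
If $\|p_{s_\ell}\|\le R_{s_\ell}$, then $\|C\|_\infty\|e_{s_\ell}\|_\infty\le E_{s_\ell}$, so the quantizer does not saturate and \eqref{eq:trigger} applies. By \eqref{eq:range} and induction, $\|p_s\|\le R_s$ for all $s$.

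Let $c_2:=\omega_1^{-\tau_{\max}}c_L(1+\sigma)/(1-\gamma)$. After a delivered packet, \eqref{eq:range} and \eqref{eq:sigma} give
\[
R_{s_\ell+\tau}\le\omega_1^\tau(R_{s_\ell}+c_2\epsilon_{s_\ell}),\qquad1\le\tau\le s_{\ell+1}-s_\ell.
\]
At most $\Phi(t,s)$ packets are lost in $[t,s)$, and $\omega_1\le\omega_a$. Therefore
\[
R_s\le P(0,s)R_0+c_2\sum_{t=0}^{s-1}P(t,s)\epsilon_t,\qquad
P(t,s):=\omega_1^{s-t}\Big(\frac{\omega_a}{\omega_1}\Big)^{\Phi(t,s)}.
\]
Under \eqref{eq:D}, $P(t,s)\le(\omega_a/\omega_1)^\kappa\bar\omega^{s-t}$ for all $t\le s$. Under \eqref{eq:D0}, this holds for $t=0$, which suffices in case ii) because $\epsilon_t=0$. Thus $e_s$ decays exponentially, at a rate independent of $\kappa$ and with a constant proportional to $E_{in}$. The same follows for $x_s$ from $x_{s+1}=(A+BK)x_s-BKe_s$. For exact transmission, take $\sigma=0$ and $\tau_{\max}=1$.
\end{proof}

\begin{remark}[Deadbeat architecture]
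With the multirate deadbeat controller of \citet[Sec.~3.2]{LWSWC23} and observer gain $M=A^{-1}L$, the sampled state obeys the same equation as $e_s$ above. The range update and its analysis therefore apply to that architecture as well.
\end{remark}

\section{Resilient Control: Limits}\label{sec:limits}

We now remove quantization, transmit the output at every step, and allow any \emph{switched linear controller}
\begin{equation}\label{eq:general}
\xi_{s+1}=D_{h(s)}\xi_s+(1-h(s))Gy_s,\qquad
u_s=K_{h(s)}\xi_s+(1-h(s))Jy_s,\qquad\xi_0=0,
\end{equation}
of any finite order. This class contains \eqref{eq:obs} with exact transmission, and controllers that hold or buffer past outputs. Multirate actuation is covered by stacking the inputs of one period into $u_s$.

The closed-loop state $(x_s,\xi_s)$ is multiplied at each step by a matrix $M_{h(s)}$. We shall use only the following property:
\begin{equation}\label{eq:blind}
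M_1(x,0)=(Ax,0)\ \text{ for all }x,\qquad M_0(x,0)=(Ax,0)\ \text{ if }Cx=0.
\end{equation}

\subsection{Reduction to a Norm}

The first lemma shows that tolerance always has a certificate of the form \eqref{eq:source} on a suitable part of the closed loop. It uses the concatenation property of irreducible matrix families \citep{Fen09} and the norm construction of \citet{RS60}.

\begin{lemma}\label{lem:norm}
Suppose that \eqref{eq:general} tolerates $d$. Let $0<d'<d$, and let $V\subseteq X_u$ be a nonzero invariant subspace. Then there are a finite-dimensional real normed space $Z$, operators $T_0,T_1$ on $Z$, subspaces $H\subseteq U\subseteq Z$ with $U\ne\{0\}$, and $\beta>0$ such that
\begin{itemize}
\item[s1)] $T_1U\subseteq U$, and each eigenvalue of $T_1|_U$ is an eigenvalue of $A|_V$;
\item[s2)] $T_0=T_1$ on $H$, and $\dim U-\dim H\le\delta(V)\dim U$;
\item[s3)] $\|T_0\|<e^{-\beta d'}$ and $\|T_1\|<e^{\beta(1-d')}$.
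\end{itemize}
\end{lemma}

\begin{proof}
For a binary word $w$, let $|w|$ be its length, $\#w$ its number of ones, and $M_w$ the corresponding product. Call $w$ \emph{$\kappa$-admissible} if $\#v\le\kappa+d|v|$ for each subword $v$ of consecutive letters. Such a word, followed by zeros, obeys \eqref{eq:D}.

\emph{Step 1: an irreducible part.} Identify $V$ with $V\times\{0\}$. Let $\mathcal R$ be the span of all $M_wV$, and let $\mathcal O$ consist of those $z\in\mathcal R$ for which every $M_wz$ has zero plant component. Both subspaces are invariant under $M_0$ and $M_1$, and $V$ embeds in $\mathcal R/\mathcal O$. Words of bounded length suffice in both definitions, and adding a bounded prefix and suffix to a word increases $\kappa$ by a bounded amount. Def.~\ref{def:tol} therefore shows that, on $\mathcal R/\mathcal O$, the operators $\omega^{-|w|}M_w$ are bounded over all $\kappa$-admissible $w$, for each $\kappa$.

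Take a maximal chain $\{0\}=Z_0\subset\dots\subset Z_k=\mathcal R/\mathcal O$ of common invariant subspaces. Let $U_i$ and $H_i$ be the images in $Z_i/Z_{i-1}$ of $V\cap Z_i$ and $V\cap\ker C\cap Z_i$. Then
\[
\sum_i\dim U_i=\dim V,\qquad\sum_i(\dim U_i-\dim H_i)=\dim CV.
\]
Hence some $i$ has $U_i\ne\{0\}$ and $\dim U_i-\dim H_i\le\delta(V)\dim U_i$. Let $Z=Z_i/Z_{i-1}$, $U=U_i$ and $H=H_i$, and let $T_0,T_1$ be induced by $M_0,M_1$. By \eqref{eq:blind}, s1) and s2) hold. The pair $T_0,T_1$ has no nontrivial common invariant subspace, and $\tilde T_w:=\omega^{-|w|}T_w$ is bounded over $\kappa$-admissible words for each $\kappa$.

\emph{Step 2: a multiplier.} Fix a Euclidean norm $\|\cdot\|_2$ on $Z$, and let $l=\dim Z$. If $P$ and $Q$ are nonzero operators, the ranges of $\tilde T_vQ$ with $|v|\le l$ span $Z$, so $P\tilde T_vQ\ne0$ for some such $v$. By compactness, there is $c_3>0$ with
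\begin{equation}\label{eq:connect}
\max_{|v|\le l}\|P\tilde T_vQ\|_2\ge c_3\|P\|_2\|Q\|_2\qquad\text{for all }P,Q.
\end{equation}
For words with $T_w\ne0$, put
\[
g(w):=\#w+l-d|w|,\qquad f(w):=\log\big(c_3\|\tilde T_w\|_2\big).
\]

No finite list of words has both $\sum g<0$ and $\sum f>0$. Otherwise, repeat the list indefinitely, inserting before each new word a connecting word supplied by \eqref{eq:connect}. Each round has bounded length and a fraction of ones below $d$, so the resulting words are $\kappa$-admissible for a single $\kappa$. Yet each further round multiplies the norm by at least $e^{\sum f}>1$, a contradiction.

By rational approximation, the convex hull of the points $(g(w),f(w))$ misses the open quadrant $\{g<0,\,f>0\}$. Separating the two sets gives $\alpha_0,\alpha_1\ge0$, not both zero, with $\alpha_0f(w)\le\alpha_1g(w)$ for all these words. We deduce that, for some $\beta\ge0$,
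\begin{equation}\label{eq:weighted}
\sup_we^{-\beta(\#w-d'|w|)}\|\tilde T_w\|_2<\infty.
\end{equation}
Indeed, if $\alpha_0>0$, take $\beta=\alpha_1/\alpha_0$. If $\alpha_0=0$, then $\#w-d'|w|\ge(d-d')|w|-l$ whenever $T_w\ne0$, and any sufficiently large $\beta$ works.

\emph{Step 3: the norm.} Define $\|z\|:=\sup_we^{-\beta(\#w-d'|w|)}\|\tilde T_wz\|_2$, the empty word included. By \eqref{eq:weighted}, this is a norm, and $\|T_i\|\le\omega e^{\beta(i-d')}$ for $i=0,1$. This gives s3). Finally, $\|T_1\|\ge1$ by s1), so $\beta>0$.
\end{proof}

\subsection{Upper Bounds on the Tolerable Duration}

We need one fact from convex geometry. Let $\mathcal B\subset\R^m$ be a convex body symmetric about the origin, $H'$ a subspace of codimension $r$, and $\Pi$ the orthogonal projection with kernel $H'$. Then
\begin{equation}\label{eq:RS}
\vol_m(\mathcal B)\le\vol_{m-r}(\mathcal B\cap H')\,\vol_r(\Pi\mathcal B)\le\binom mr\vol_m(\mathcal B).
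\end{equation}
The first inequality holds because the central section is the largest among parallel sections. The second is due to \citet{RS58}.

\begin{theorem}\label{thm:converse}
Let $V\subseteq X_u$ be a nonzero invariant subspace, and suppose that a controller of the form \eqref{eq:general} tolerates $d$.
\begin{itemize}
\item[i)] If every eigenvalue $\lambda$ of $A|_V$ satisfies $|\lambda|\ge2$, then $d\le\delta(V)$.
\item[ii)] If every eigenvalue $\lambda$ of $A|_V$ satisfies
\begin{equation}\label{eq:sector}
|\arg\lambda|\le\sqrt3\,\log|\lambda|,
\end{equation}
then $d\le6\,\delta(V)$.
\end{itemize}
\end{theorem}

Part ii) applies Jensen's formula to a perturbation determinant, a method used for counting eigenvalues in Banach spaces by \citet{DHHK15}. Here $T_1-T_0$ has small rank only on $U$, so the determinant has to be built differently.

\begin{proof}
Suppose the asserted bound fails, and choose $d'$ strictly between that bound and $d$. Apply Lem.~\ref{lem:norm}, and put
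\[
m:=\dim U,\quad r:=m-\dim H,\quad\delta:=r/m\le\delta(V),\quad
\omega_1:=e^{-\beta d'},\quad\omega_a:=e^{\beta(1-d')}.
\]

i) Let $\mathcal B$ be the unit ball of $U$, let $T:=T_1|_U$, and let $H':=TH$. Identify $U$ with $\R^m$. We have
\[
T\mathcal B\subseteq\omega_a\mathcal B,\qquad
T\mathcal B\cap H'=T_0(\mathcal B\cap H)\subseteq\omega_1(\mathcal B\cap H').
\]
Apply the first inequality in \eqref{eq:RS} to $T\mathcal B$ and the second to $\mathcal B$. This gives
\begin{equation}\label{eq:det}
|\det T|\le\binom mr\omega_1^{m-r}\omega_a^r\le2^me^{\beta m(\delta-d')}<2^m,
\end{equation}
which is impossible because all eigenvalues of $T$ have modulus at least two.

ii) Complexify $Z$, $U$ and $H$, using the norm $\|x+\mathrm iy\|:=\max_\varphi\|x\cos\varphi+y\sin\varphi\|$, which preserves the norms of real operators. Put $R:=1/\omega_1$ and $\zeta_0:=\omega_a^{-2}$. The operator
\[
W(\zeta):=(I-\zeta_0T_0)(I-\zeta T_0)^{-1}(I-\zeta T_1)(I-\zeta_0T_1)^{-1}
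\]
is holomorphic near the disc $|\zeta|\le R$, and $W(\zeta_0)=I$. Since $T_0=T_1$ on $H$, every $W(\zeta)$ is the identity on $H':=(I-\zeta_0T_1)H$, a subspace of codimension $r$ in $U$.

\emph{A scalar function.} Let $v_1,\dots,v_m$ be a basis of $U$ whose last $m-r$ vectors span $H'$. Among functionals on $Z$ that vanish on $H'$ and have norm at most one, choose $f_1,\dots,f_r$ to maximize $|\det[f_i(v_j)]_{i,j\le r}|$. The maximum is positive. Define
\[
\psi(\zeta):=\det\big[f_i(W(\zeta)v_j)\big]_{i,j\le r},
\]
with $\psi=1$ if $r=0$. The functionals $f_i\circ W(\zeta)$ also vanish on $H'$, so maximality gives
\begin{equation}\label{eq:psi}
|\psi(\zeta)|\le\|W(\zeta)\|^r\,|\psi(\zeta_0)|.
\end{equation}
Choose further functionals $f_{r+1},\dots,f_m$ that are dual to $v_{r+1},\dots,v_m$. The matrix $[f_i(W(\zeta)v_j)]_{i,j\le m}$ is block triangular with determinant $\psi(\zeta)$. Since $U$ is $T_1$-invariant, it is also a holomorphic matrix times the matrix of $(I-\zeta T_1)(I-\zeta_0T_1)^{-1}|_U$. Hence $\psi$ vanishes, with multiplicity, at the reciprocals of the $m$ eigenvalues of $T_1|_U$.

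\emph{Location of the zeros.} Let $\lambda=\rho e^{\mathrm i\varphi}$ be such an eigenvalue, with $\varphi=\arg\lambda$, and let $z:=1/\zeta_0\ge\rho^2$. By \eqref{eq:sector},
\begin{align*}
\rho^2(z-1)^2-|z-\lambda|^2
&=z\big[z(\rho^2-1)-2\rho^2+2\rho\cos\varphi\big]\\
&\ge z\rho\big[(\rho-1)^2(\rho+2)-2(1-\cos\varphi)\big]\\
&\ge z\rho\big[3\log^2\rho-\varphi^2\big]\ge0.
\end{align*}
Equivalently, $|1/\lambda-\zeta_0|\le1-\zeta_0$.

\emph{Size of $W$.} Let $\varrho:=R-\zeta_0$ and $\Gamma:=\varrho/(1-\zeta_0)>1$. On the circle $\zeta=\zeta_0+\varrho e^{\mathrm it}$, $0<t<2\pi$, we have
\[
R-|\zeta|\ge\frac{R^2-|\zeta|^2}{2R}=\frac{\zeta_0\varrho(1-\cos t)}{R}.
\]
Write
\[
W(\zeta)=\big[I+(\zeta-\zeta_0)T_0(I-\zeta T_0)^{-1}\big]\big[I-(\zeta-\zeta_0)T_1(I-\zeta_0T_1)^{-1}\big].
\]
Bounding the inverses by their Neumann series yields
\[
\|W(\zeta)\|\le\Big(1+\frac{\varrho}{R-|\zeta|}\Big)\big(1+\Gamma(1+\omega_a)\big)
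\le3\Gamma R\,\omega_a^3\,\frac{2-\cos t}{1-\cos t}.
\]

\emph{Jensen's formula.} The logarithm of the last fraction has mean $\log(2+\sqrt3)$ over the circle, and $\log(6+3\sqrt3)<5/2$. Each of the $m$ zeros contributes at least $\log\Gamma$ to Jensen's formula for $\psi$ on $|\zeta-\zeta_0|\le\varrho$. With \eqref{eq:psi} and $R\omega_a^3=e^{\beta(3-2d')}$, this gives
\begin{equation}\label{eq:jensen}
(1-\delta)\log\Gamma\le\delta\big[\tfrac52+\beta(3-2d')\big].
\end{equation}
On the other hand, since $\sinh(x)/x$ is increasing for $x>0$,
\[
\Gamma=e^{\beta d'/2}\,\frac{\sinh(\beta(1-d'/2))}{\sinh(\beta(1-d'))}
\ge e^{\beta d'/2}\,\frac{1-d'/2}{1-d'}\ge e^{(1+\beta)d'/2}.
\]
As $d'>6\delta$, the left side of \eqref{eq:jensen} is strictly greater than $3\delta(1-\delta)(1+\beta)$. But $6\delta<d'<1$ implies $3(1-\delta)>5/2$ and $3(1-\delta)>3-2d'$. This contradicts \eqref{eq:jensen}.
\end{proof}

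Combining Thms.~\ref{thm:design} and \ref{thm:converse}, with $V$ of slope $d_*$, gives our main conclusion.

\begin{corollary}\label{cor:main}
Let $d_{\max}$ be the supremum of the fractions tolerated by controllers \eqref{eq:general} of all orders. Then $d_{\max}\ge d_*$. Moreover,
\begin{itemize}
\item[i)] $d_{\max}=d_*$ if every unstable eigenvalue of $A$ has modulus at least two;
\item[ii)] $d_{\max}\le6d_*$ if every unstable eigenvalue of $A$ satisfies \eqref{eq:sector}.
\end{itemize}
If $d_0=d_*$, in particular if $A$ has no stable eigenvalue, the same statements hold under \eqref{eq:D0}.
\end{corollary}

\begin{remark}[Sampled-data plants]
Let $A=e^{A_c\Delta}$. If $A_c$ has no eigenvalue on the imaginary axis, part i) applies for all sufficiently large $\Delta$. If each eigenvalue $\nu$ of $A_c$ with $\operatorname{Re}\nu\ge0$ satisfies $|\operatorname{Im}\nu|\le\sqrt3\operatorname{Re}\nu$, part ii) applies for every $\Delta$. For instance, a chain of $n$ integrators with one output has $1/n\le d_{\max}\le6/n$, however fast it is sampled.
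\end{remark}

\begin{remark}[Need for a spectral condition]
Equality in i) can fail for slowly growing oscillations. Let $A$ be $\lambda\ge1$ times a planar rotation by $\varphi$, with $\varphi/\pi$ irrational, and let $C=[1\ \ 0]$, so that $d_*=1/2$. With $L=AC^{\mathsf T}$ and exact transmission, $\|e_s\|_2\le\lambda^s\|e_0\|_2\prod_i|\cos(g_i\varphi)|$, where the $g_i$ are the gaps between deliveries in $[0,s)$. At least $(1-d)s/2-\kappa-1$ of these gaps are at most $2/(1-d)$. Hence any given $d<1$ is tolerated when $\lambda$ is close enough to one.
\end{remark}

\begin{remark}[Connection with earlier conditions]
Thm.~\ref{thm:converse} concerns exact outputs, and does not cover schemes that exploit the nonlinearity of a quantizer. It does limit \eqref{eq:source} and the condition of \citet[Corollary~3.13]{WCI20}, since each of these also certifies the loop with exact outputs. In particular, under hypothesis i) of Cor.~\ref{cor:main}, the latter condition cannot hold for $d>d_*$, contrary to the inference in Remark~3.14 of that paper. The corollary of that paper is itself unaffected. If $\omega_1$ and $\omega_a$ bound $A-LC$ and $A$ in a norm given by a quadratic form, Hadamard's inequality removes the binomial coefficient in \eqref{eq:det}. Such a certificate therefore requires $d<d_*$ with no condition on the unstable eigenvalues.
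\end{remark}

\subsection{Controllers that Remember Attacks}

One way around the limit is to schedule the gains on recent losses, as in \citet{SS03}. Say that a controller has \emph{attack memory} $q$ if the matrices in \eqref{eq:general} may depend on $h(s-q),\dots,h(s)$, with $h=0$ at negative times.

\begin{corollary}\label{cor:memory}
Suppose that a controller with attack memory $q$ tolerates $d$. Let $j\ge1$ be an integer, and let $V$ be a nonzero invariant subspace on which all eigenvalues satisfy $|\lambda|^{q+j}\ge2$. Then
\[
1-d\ge\frac{j\,(1-j\,\delta(V))}{q+j}.
\]
\end{corollary}

\begin{proof}
Otherwise $d=(q+j\bar d)/(q+j)$ with $j\delta(V)<\bar d<1$. Consider attacks that start with $q$ ones and continue with blocks $0^j1^q$ and $1^{q+j}$. If the indicator of the second block obeys \eqref{eq:D} with fraction $\bar d$, then $h$ obeys \eqref{eq:D} with fraction $d$ and a suitably enlarged $\kappa$.

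The state at time $q$ is $(A^qx_0,0)$. Every block is preceded by $q$ ones, so the two blocks act on the closed-loop state by two fixed matrices. These satisfy \eqref{eq:blind} with $A^{q+j}$ in place of $A$, and with the map $x\mapsto(Cx,\dots,CA^{j-1}x)$ in place of $C$. For this output map, $V$ has slope at most $j\delta(V)$. The proof of Thm.~\ref{thm:converse}~i) uses only \eqref{eq:blind}, so $\bar d\le j\delta(V)$, a contradiction.
\end{proof}

\section{Numerical Example}\label{sec:example}

Consider
\[
A=\begin{bmatrix}2&0&0\\0&3&0\\0&0&4\end{bmatrix},\qquad
B=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad
C=\begin{bmatrix}1&0&1\\0&1&1\end{bmatrix}.
\]
Here $1/\mu=1/2$ and $d_0=d_*=2/3$. The kernel of $C$ is spanned by $v_1=[1\ \ 1\ \ {-1}]^{\mathsf T}$. In the basis $v_1$, $v_2=Av_1$, $v_3=Av_2$, the only simple cycle through the unmeasured vertex is $1\to2\to3\to1$. Rule \eqref{eq:reset} gives
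\[
L=\begin{bmatrix}-10&16\\-18&27\\24&-32\end{bmatrix},\qquad
A_L:=A-LC=\begin{bmatrix}2\\3\\-4\end{bmatrix}\begin{bmatrix}6&-8&-3\end{bmatrix}.
\]
One checks that $A_L^2=0$ and $A_LAA_L=0$. To keep the error from vanishing, the attacker must block at least two samples between any two deliveries. Thus this gain tolerates every $d<2/3$.

Being deadbeat in minimum time is not enough. For any $t\in\R$, there is a gain with $A_Lv_1=v_2$, $A_Lv_2=0$ and $A_Lv_3=tv_2$. All these gains have $A_L^2=0$, but $A_LAv_2=tv_2$. For $|t|\ge1$, blocking every second sample prevents the error from converging.

By Cor.~\ref{cor:main}, no switched linear controller tolerates more than $2/3$. This is not caused by a shortage of data: $CA^gv_1\ne0$ for all $g\ge1$, so any two delivered samples determine the state. By Cor.~\ref{cor:memory} with $j=1$, tolerating $d=0.99$ requires an attack memory of at least $33$ steps.

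For the batch reactor in \citet{LWSWC23}, $n_x=4$, $n_y=2$, and the observability index is two, so $d_0=1/2$ by Remark~\ref{rmk:size}. Thm.~\ref{thm:design}~ii) covers every $d<1/2$ under their attack model. The guarantees reported there are $0.0042$ and $0.0056$, although these are for $N=101$, whereas our $N$ depends on $d$ and can be very large.

\section{Conclusions}

We related the DoS resilience of fixed-gain output feedback to the least slope $d_*$ of an unstable invariant subspace. When the duration is bounded on every interval, one observer gain achieves any fraction below $d_*$ with sufficiently accurate self-triggered quantized measurements. Among switched linear controllers of all orders, this is optimal if the unstable eigenvalues have modulus at least two, and optimal within a factor of six under the sector condition \eqref{eq:sector}.

Several questions remain open. We do not know the best constant in place of six, or the exact limit for a given attack memory. Under \eqref{eq:D0}, our bounds also leave a gap when stable modes make $d_0$ smaller than $d_*$.

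\end{document}
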